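# A Short Proof of the Transfer Risk Bound for Task-level Private Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Zhou and Bassily (NeurIPS 2022), which bounds the excess transfer risk of meta learning with noisy SGD for convex Lipschitz losses. Its proof treats generalization across tasks and within a task by two separate stability theories. It also needs the smoothness of the Moreau envelope and an analysis of SGD with biased gradients. We prove the same theorem, for the same algorithm, from one inequality about proximal steps and one resampling experiment. The proof is self-contained, uses no smoothness, and gives explicit constants.

## 1 Introduction

A meta learner uses data from many tasks to prepare for a task it has not yet seen. In meta-regularization it learns a bias vector $h$, and a new task then minimizes its empirical loss plus a quadratic penalty centered at $h$. When tasks belong to individual users, the learned vector should reveal little about any user's dataset.

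Zhou and Bassily [1] learn $h$ by noisy mini-batch SGD, with noise calibrated for task-level differential privacy. For $K$ tasks with $n$ records each, their main theorem [1, Theorem 5] gives excess transfer risk

$$\frac{2LV}{\sqrt n}+O\left(ML\left(\frac1{\sqrt K}+\frac{\sqrt{d\log(1/\delta)}}{\epsilon K}\right)\right),$$

where $V$ measures the spread of the tasks' optimal parameters. Their proof splits the risk into three terms and analyzes the base learner and the meta algorithm with different tools.

This paper gives a simpler proof, based on two observations:

- **Training and adaptation are the same operation.** Both move $h$ along the line through its proximal point, with different step sizes. One inequality for this operation (Proposition 2) bounds the updates, shows that they do not expand distances, and gives the cost of changing either a task or a record.

- **The real experiment is a perturbation of an exact training run.** Run the algorithm with exact inner solves and choose a random training record as the test point. Resampling its task in the training collection, and the record itself in the adaptation data, produces the real experiment. One comparison then accounts for the new task, the new test point and the solver error.

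**Related work:** The proof in [1] is the only one of this theorem that we know. It combines the analysis of noisy SGD by Bassily, Feldman, Talwar and Thakurta [2] with the risk decomposition of Denevi, Ciliberto, Grazzi and Pontil [3]. We keep the meta loss and the comparator estimate (6) from [3]. Section 4 of [2] already observes that nonexpansive updates do not amplify proximal solver errors.

Our proof is still a stability argument, and its ideas have precedents. Exchanging a training point with a test point is classical [4, 5], and our coupling of two SGD runs follows Hardt, Recht and Singer [6]. Maurer [7] applied stability to both levels of meta learning. The closest precedent for our resampling is the uniform meta-stability of Wang and Arora [8], which changes a training task and an adaptation record together. They use it to bound generalization gaps of other, non-private algorithms.

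Proposition 2(b) is a perturbed form of the textbook fact that the reflected proximal map is nonexpansive [9]. Related estimates appear in stability analyses of proximal methods [10, 11]. The optimization step is the usual telescoping argument for projected gradient descent [12]. Our contribution is to reduce the whole theorem to one such inequality and one comparison.

## 2 Preliminaries

**Tasks and risks:** A task is a distribution $\mu\sim\rho$ on a domain $\mathcal Z$, observed through a dataset $Z\sim\mu^n$. The training collection $\bar Z=(Z_1,\dots,Z_K)$ comes from $K$ independent tasks. Parameters lie in a nonempty closed convex set $\mathcal W\subset\mathbb R^d$. For a loss $\ell$, write

$$R_\mu(w)=\mathbf E_{z\sim\mu}\,\ell(w,z),\qquad R_Z(w)=\frac1n\sum_{z\in Z}\ell(w,z).$$

As in [1], these risks and their averages over $\rho$ are taken to be well defined and finite. The benchmark is $\mathcal E_\rho=\mathbf E_{\mu\sim\rho}\min_{w\in\mathcal W}R_\mu(w)$.

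**Task similarity:** With $W_\mu=\arg\min_{w\in\mathcal W}R_\mu(w)$, let

$$V^2=\min_{\phi\in\mathcal W}\mathbf E_{\mu\sim\rho}\|\phi-\mathrm{Proj}_{W_\mu}(\phi)\|^2 .$$

Let $\bar w$ attain this minimum, and put $w_\mu=\mathrm{Proj}_{W_\mu}(\bar w)$.

**Assumption 1.** *Each $\ell(\cdot,z)$ is convex and $L$-Lipschitz, and $\mathcal W$ has diameter at most $M$.*

## 3 Meta Regularization as a Proximal Step

**Base learner:** Fix $\lambda>0$. For a convex Lipschitz function $f$ on $\mathcal W$ and $h\in\mathcal W$, define

$$L_f(h)=\min_{w\in\mathcal W}\Big\{f(w)+\frac\lambda2\|w-h\|^2\Big\}.$$

Let $w_h(f)$ be the unique minimizer, and set $g_f(h)=\lambda(h-w_h(f))$. When $f=R_Z$ we write $L_Z$, $w_h(Z)$ and $g_Z$. The base learner returns $w_h(Z)$, and $L_Z$ is the meta loss.

**Transfer risk and its proxy:** These are, respectively,

$$\mathcal E_n(h)=\mathbf E_{\mu\sim\rho}\mathbf E_{Z\sim\mu^n}R_\mu(w_h(Z)),\qquad \hat{\mathcal E}_n(h)=\mathbf E_{\mu\sim\rho}\mathbf E_{Z\sim\mu^n}L_Z(h).$$

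### 3.1 One inequality for both levels

Consider the map $h\mapsto h-s\,g_Z(h)$. At $s=1/\lambda$ it is the base learner. At the training step size $s=\eta$ it is one task's update to the meta model. Part (b) below covers both cases.

**Proposition 2.** *(Proximal steps) Let $f,f'$ be convex and $L$-Lipschitz on $\mathcal W$, and let $h,h'\in\mathcal W$.*

*(a) We have $L_f(h)-L_f(h')\le\langle g_f(h),h-h'\rangle$. In particular, $L_f$ is convex.*

*(b) If $f-f'$ is $\kappa$-Lipschitz and $0\le s\le2/\lambda$, then*

$$\big\|\big(h-s\,g_f(h)\big)-\big(h'-s\,g_{f'}(h')\big)\big\|\le\|h-h'\|+s\kappa. \tag{1}$$

*In particular, $\|g_f(h)\|\le L$.*

*Proof.* Write $w=w_h(f)$ and $g=g_f(h)$. For $v\in\mathcal W$ and $\tau\in(0,1]$, comparing the minimizer $w$ with $w+\tau(v-w)$ and using convexity gives

$$0\le\tau\big(f(v)-f(w)\big)+\tau\langle g,w-v\rangle+\frac{\lambda\tau^2}{2}\|v-w\|^2.$$

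Divide by $\tau$ and let $\tau\to0$ to get

$$f(w)-f(v)\le\langle g,w-v\rangle. \tag{2}$$

(a) Take $v=w_{h'}(f)$, and add to (2) the tangent inequality for the squared norm,

$$\frac\lambda2\|h-w\|^2-\frac\lambda2\|h'-v\|^2\le\langle g,(h-w)-(h'-v)\rangle.$$

(b) Put $w'=w_{h'}(f')$, $a=h-h'$ and $p=w-w'$. Add (2) with $v=w'$ to its counterpart for $(f',h')$ with $v=w$:

$$-\kappa\|p\|\le(f-f')(w)-(f-f')(w')\le\lambda\langle a-p,p\rangle.$$

Thus $\|p\|^2\le\langle a+e,p\rangle$, where $e=\frac{\kappa p}{\lambda\|p\|}$, or $e=0$ if $p=0$. This is equivalent to $\|2p-(a+e)\|\le\|a+e\|$, so

$$\|2p-a\|\le\|a\|+2\kappa/\lambda.$$

The left side of (1) is $\|a-s\lambda(a-p)\|$, so we have proved (1) at $s=2/\lambda$. It is trivial at $s=0$, and convexity of the norm gives it in between.

For the last claim, take $f'=0$ and $h'=h$, so that $g_{f'}(h')=0$ and $\kappa=L$. $\square$

## 4 Transfer Risk of Meta Learning with Noisy SGD

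We restate the algorithm of [1] in this notation.

---

**Algorithm 1:** meta learning with mini-batch noisy SGD [1]

**Input:** $\bar Z$, a fixed $h_1\in\mathcal W$, and parameters $T,b,\lambda,\eta$.

Set $\sigma^2=\frac{8T(2L+b)^2\log(1/\delta)}{K^2\epsilon^2}$ and $m=\max\big(K\sqrt{\epsilon/(4T)},1\big)$. For $t=1,\dots,T-1$:

1. Draw a fresh batch $B_t$ of $m$ indices, each uniform on $[K]$. Sums over $B_t$ count multiplicity.
2. Each task $i\in B_t$ computes $\hat w_{t,i}$ within distance $b/\lambda$ of $w_{h_t}(Z_i)$ and sends $\hat g_{t,i}=\lambda(h_t-\hat w_{t,i})$. Thus $\|\hat g_{t,i}-g_{Z_i}(h_t)\|\le b$.
3. With fresh noise $G_t\sim\mathcal N(0,\sigma^2\mathbb I_d)$, set
$$h_{t+1}=\mathrm{Proj}_{\mathcal W}\Big(\frac1m\sum_{i\in B_t}(h_t-\eta\,\hat g_{t,i})-\eta G_t\Big).$$

**Output:** $\bar h_T=\frac1T\sum_{t=1}^Th_t$.

---

**Remark 3.** *(Privacy)* The privacy guarantee [1, Theorem 3] is a separate statement, which we neither use nor reprove. It is derived there from [2, Theorem 3.1]. The only fact about the base learner used in that derivation is $\|\hat g_{t,i}\|\le2L+b$, and Proposition 2 gives $L+b$.

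The next two theorems have the same numbers and hypotheses as in [1].

**Theorem 4.** *(Proxy risk) Let Assumption 1 hold, and set*

$$T=\min\Big(\frac K8,\frac{\epsilon^2K^2}{32\,d\log(1/\delta)}\Big),\qquad\eta=\frac M{2L\sqrt T},\qquad b=\frac{2L}K.$$

*Suppose that*

$$\lambda\le\frac{2L}M\min\Big(\sqrt{\frac K2},\frac{\epsilon K}{2\sqrt{2d\log(1/\delta)}}\Big),$$

*which is exactly the condition $\eta\le2/\lambda$. Then*

$$\mathbf E\,\hat{\mathcal E}_n(\bar h_T)-\min_{u\in\mathcal W}\hat{\mathcal E}_n(u)\le\Gamma,\qquad\text{where }\ \Gamma=ML\left(\frac6{\sqrt K}+\frac{12\sqrt{d\log(1/\delta)}}{\epsilon K}\right).$$

*The expectation is over $\bar Z$ and the algorithm's randomness.*

**Theorem 5.** *(Transfer risk) Under the same hypotheses,*

$$\mathbf E\,\mathcal E_n(\bar h_T)-\mathcal E_\rho\le\frac{2L^2}{\lambda n}+\frac\lambda2V^2+\Gamma.$$

*In particular, for $\lambda=\frac{2L}{V\sqrt n}$ the right side equals $\frac{2LV}{\sqrt n}+\Gamma$.*

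Appendix A proves both theorems from Proposition 2. The table shows what becomes of each part of the earlier proof.

| Ingredient in [1] | In this proof |
|---|---|
| Differentiability and smoothness of the Moreau envelope (imported) | Not needed; Proposition 2(a) suffices |
| Nonexpansiveness of smooth gradient steps (imported), and its inexact version (Lemma 7) | Inequality (1) at $s=\eta$ |
| Stability of regularized empirical risk minimization (imported) | Inequality (1) at $s=1/\lambda$ |
| Uniform stability of inexact SGD (Lemma 8), and two uses of the theorem that stability implies generalization | One resampling and one distance recursion |
| Convergence of SGD with biased gradients (Lemma 9) | Only the exact run is analyzed |
| Three-term decomposition through Theorem 4 | Direct comparison of a test loss with a training loss |

**Note:** Like [1], we treat $T$ and $m$ as positive integers. The proof works for every $m$, with or without replacement. Rounding $T\ge1$ down while keeping $\eta$ at most doubles the first term of (5) below, so it changes only the constants. If $T<1$, then $\Gamma>ML$ and any output satisfies the bounds.

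The choice $\lambda=2L/(V\sqrt n)$ is subject to $\lambda\le2/\eta$, as it is in [1]. If it violates this condition, take $\lambda=2/\eta$. Then $\frac\lambda2V^2\le LV/\sqrt n$ and $\frac{2L^2}{\lambda n}\le\eta L^2\le\Gamma$, so the same rate holds for every $V\ge0$.

## 5 Conclusion and Future Work

Adapting to a new task is one more step of the kind taken during meta training. A single perturbation inequality therefore follows the whole procedure from initialization to test loss, and one resampling proves the transfer risk bound.

The argument does not cover the clustering algorithm of [1], because choosing among several bias vectors is discontinuous. Finding a substitute for (1) in that setting is a natural next step.

## A Proofs for Section 4

### A.1 The resampling experiment and an auxiliary lemma

Draw independent tasks $\mu_1,\dots,\mu_K$ with datasets $\bar Y=(Y_1,\dots,Y_K)$. Let $x_1=h_1,x_2,\dots$ be the iterates of Algorithm 1 on $\bar Y$ with *exact* inner solves and all parameters unchanged. Put

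$$\bar x=\frac1T\sum_{t=1}^Tx_t,\qquad F=\frac1K\sum_{i=1}^KL_{Y_i}.$$

Independently choose $(J,k)$ uniformly from $[K]\times[n]$, and let $z$ be the $k$-th record of $Y_J$. Make two replacements:

- Form $Z$ from $Y_J$ by replacing that record with a fresh draw from $\mu_J$.
- Form $\bar Z$ from $\bar Y$ by replacing $Y_J$ with the dataset of a fresh task.

Let $h_t$ be the iterates of the actual, inexact algorithm on $\bar Z$, using the same batches and noise as the exact run.

Given $(J,k)$, the output $\bar h_T$ has its correct distribution and is independent of $(\mu_J,Y_J,Z)$. Moreover $\mu_J\sim\rho$, and $(Z,z)$ consists of $n+1$ independent draws from $\mu_J$. Hence

$$\mathbf E\,\mathcal E_n(\bar h_T)=\mathbf E\,\ell(w_{\bar h_T}(Z),z),\qquad\mathbf E\,\hat{\mathcal E}_n(\bar h_T)=\mathbf E\,L_{Y_J}(\bar h_T). \tag{3}$$

On the other hand, $(J,k)$ is independent of $(\bar Y,\bar x)$. Averaging over $k$ and then over $J$ gives

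$$\mathbf E\,\ell(w_{\bar x}(Y_J),z)=\mathbf E\,R_{Y_J}(w_{\bar x}(Y_J))\le\mathbf E\,L_{Y_J}(\bar x)=\mathbf E\,F(\bar x). \tag{4}$$

**Lemma 6.** *Under the hypotheses of Theorem 4, every fixed $u\in\mathcal W$ satisfies*

$$\mathbf E\,F(\bar x)+L\,\mathbf E\|\bar h_T-\bar x\|\le\hat{\mathcal E}_n(u)+\Gamma.$$

*Proof.* Let $v_t=\frac1m\sum_{i\in B_t}g_{Y_i}(x_t)$. By Proposition 2, $\|v_t\|\le L$ and $\mathbf E\langle v_t,x_t-u\rangle\ge\mathbf E[F(x_t)-F(u)]$. Projection is nonexpansive and $G_t$ is independent and centered, so

$$\mathbf E\|x_{t+1}-u\|^2\le\mathbf E\|x_t-u\|^2-2\eta\,\mathbf E[F(x_t)-F(u)]+\eta^2(L^2+d\sigma^2).$$

Sum over $t\le T$, running one extra step to define $x_{T+1}$. Since $F$ is convex and $\mathbf EF(u)=\hat{\mathcal E}_n(u)$,

$$\mathbf E\,F(\bar x)\le\hat{\mathcal E}_n(u)+\frac{M^2}{2\eta T}+\frac\eta2(L^2+d\sigma^2).$$

To compare the two runs, apply (1) with $s=\eta$ to each $i\in B_t$, taking $\kappa=2L$ if $i=J$ and $\kappa=0$ otherwise. The shared noise cancels, so

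$$\|h_{t+1}-x_{t+1}\|\le\|h_t-x_t\|+\eta b+\frac{2\eta L}m\sum_{i\in B_t}\mathbf 1\{i=J\}.$$

Each indicator has mean $1/K$. Therefore $\mathbf E\|h_t-x_t\|\le(t-1)\eta(b+2L/K)$, and averaging over $t$ gives $\mathbf E\|\bar h_T-\bar x\|\le\frac{\eta T}2(b+2L/K)$.

The choice of $T$ ensures $K\ge8T\ge8$ and $d\sigma^2\le(2L+b)^2/4\le2L^2$. Substituting $\eta$ and $b$, the total error is

$$\frac{M^2}{2\eta T}+\frac\eta2(L^2+d\sigma^2)+\frac{L\eta T}2\Big(b+\frac{2L}K\Big)\le\frac{ML}{\sqrt T}\Big(1+\frac34+\frac18\Big)\le\frac{2ML}{\sqrt T}\le\Gamma. \tag{5}$$

$\square$

### A.2 Proof of Theorem 4

Proposition 2(a) and the bound $\|g_{Y_J}\|\le L$ show that $L_{Y_J}(\bar h_T)\le L_{Y_J}(\bar x)+L\|\bar h_T-\bar x\|$. Take expectations using (3) and the last equality in (4). Then apply Lemma 6 with $u$ a minimizer of $\hat{\mathcal E}_n$. $\square$

### A.3 Proof of Theorem 5

The datasets $Z$ and $Y_J$ differ in at most one record, so $R_Z-R_{Y_J}$ is $\frac{2L}n$-Lipschitz. Inequality (1) with $s=1/\lambda$ gives

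$$\|w_{\bar h_T}(Z)-w_{\bar x}(Y_J)\|\le\|\bar h_T-\bar x\|+\frac{2L}{\lambda n}.$$

Since $\ell(\cdot,z)$ is $L$-Lipschitz, (3), (4) and Lemma 6 with $u=\bar w$ yield

$$\mathbf E\,\mathcal E_n(\bar h_T)\le\mathbf E\,F(\bar x)+L\,\mathbf E\|\bar h_T-\bar x\|+\frac{2L^2}{\lambda n}\le\hat{\mathcal E}_n(\bar w)+\Gamma+\frac{2L^2}{\lambda n}.$$

Finally, $w_\mu$ depends only on $\mu$ and is feasible in the minimum defining the meta loss, so

$$\hat{\mathcal E}_n(\bar w)\le\mathbf E_{\mu\sim\rho}\mathbf E_{Z\sim\mu^n}\Big[R_Z(w_\mu)+\frac\lambda2\|w_\mu-\bar w\|^2\Big]=\mathcal E_\rho+\frac\lambda2V^2. \tag{6}$$

The last two displays prove the theorem. $\square$
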